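# Rounding as Drift: A Short Proof that Posterior-Based Crowd Filtering Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider filtering items by putting at most $m$ questions per item to error-prone humans. Workers come from unlimited classes with known error rates, and they err independently. The main result of Parameswaran et al. for this setting is that a strategy need only remember the posterior probability and the number of questions asked, and that the loss from rounding the posterior to multiples of $1/\delta$ vanishes as $\delta\to\infty$. We give a short, self-contained proof for every feasible error threshold. It rests on one observation: the rounded posterior is the *exact* posterior of an item whose true value occasionally flips, and the chance of any flip is below $(m+1)/\delta$. The proof uses no value functions, Lipschitz estimates or duality. It also gives an explicit rate, and a strategy that meets the error threshold once $\delta$ is large enough.

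## 1. INTRODUCTION

Crowd-powered filtering uses human answers to decide whether an item has some property. Answers cost money and may be wrong, so one seeks the cheapest strategy whose error is below a threshold. Parameswaran, Boyd, Garcia-Molina, Gupta, Polyzotis and Widom [12], extending CrowdScreen [13], study two representations of strategies. The *answer-record* representation stores who said what, and is exponentially large. The *posterior-based* representation stores one probability and a question count.

Their main result, for unlimited classes of independent workers, has two parts:

- *Optimality* [12, Theorem 4.5]: with exact posteriors, the two representations have the same optimal cost.
- *Asymptotic optimality* [12, Theorem 4.6]: if the posterior is rounded to a multiple of $1/\delta$ after every answer, the optimal cost tends to this common value as $\delta\to\infty$.

In [12], the first part is derived from an unproved lemma by a backward exchange argument, and the second is stated without proof. The difficulty in the second part is that later Bayes updates can magnify a rounding error enormously. The usual treatment of such approximations introduces value functions, establishes their regularity, and propagates errors through a Bellman recursion. The error constraint then requires a further layer (see Section 6).

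Our approach is to leave the rounded number alone and change the item so that the number becomes correct. When the stored probability is rounded from $0.62$ to $0.63$, we flip the item's value from $0$ to $1$ on an event of probability $0.01$. For this *drifting* item the discretized model is exact, so a single argument covers both parts of the theorem. The comparison with the real item is a union bound.

**Contributions:** The paper proceeds as follows.

- We prove the classical correspondence between strategies and probability flows. It also yields the answer-record algorithm of [12, Theorem 3.1] (Section 3).
- We introduce the drifting item, which is our simplification, and deduce both parts of the main result (Section 4).
- We cover prior information, and give a bound for a large finite pool of distinct workers (Section 5).
- We compare with earlier arguments (Section 6).

## 2. PRELIMINARIES

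An item has an unknown value $V\in\{0,1\}$, with $\Pr[V=1]=s$. There are $r$ *worker classes*. Class $i$ has false positive rate $e_0(w_i)$ and false negative rate $e_1(w_i)$. All these parameters are known and may be anywhere in $[0,1]$.

Each question goes to a fresh worker from a uniformly random class. An *answer* $a$ consists of the class and a YES or NO. Given $V=v$, answers are independent with a common distribution $\ell_v$. For example, $\ell_0(i,\text{YES})=e_0(w_i)/r$. This is our default setting. In the variant with *distinct workers*, each class is one person, each question goes to a uniformly random person not yet asked, and $m\le r$.

A *strategy* repeatedly chooses Pass, Fail or Cont (ask again), and stops after at most $m$ answers. It may use the whole sequence of answers so far, as well as private coins. We imagine all $m$ answers being generated, whether or not the strategy reads them.

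**Metrics:** The cost $C$ is the expected number of questions. The error $E$ is the probability of passing an item of value $0$ or failing an item of value $1$. The least possible error, $\tau_0$, is attained by asking all $m$ questions and returning the likelier value.

**Problem 1.** *Given $\tau$, minimize $C$ subject to $E<\tau$.*

The problem is feasible exactly when $\tau>\tau_0$. The constraint is strict, as in [12], so we define the optimal cost $\mathrm{OPT}(\tau)$ as an infimum.

For $\tau_0<t\le t'$ we have

$$\mathrm{OPT}(t')\;\le\;\mathrm{OPT}(t)\;\le\;\mathrm{OPT}(t')+m\,\frac{t'-t}{t'-\tau_0}.\tag{1}$$

The first inequality is immediate. For the second, take a strategy with $E<t'$, and with probability $\theta=(t'-t)/(t'-\tau_0)<1$ run the least-error strategy instead. The error is then below $(1-\theta)t'+\theta\tau_0=t$, and the cost rises by at most $\theta m$.

## 3. ANSWER-RECORD REPRESENTATION

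**Representation:** A representation assigns to each sequence of $c\le m$ answers a *state*, which lies in a finite set and records at least $c$. Let $S_0$ be the state of the empty sequence. Call the representation *sufficient* if there are functions $p$ and $T$ such that, given any answer sequence of positive probability with state $S$:

- the item's current value is $1$ with probability $p(S)$;
- if $c<m$, the next state is $S'$ with probability $T(S,S')$.

We say "current" because in Section 4 the value may change over time. A decision is always judged against the value at the moment it is made.

**Solution:** A *flow* consists of numbers $f_d(S)\ge0$ for $d\in\{pass,fail,cont\}$, with $f_{cont}(S)=0$ when $c=m$, such that

$$\sum_d f_d(S)=\mathbf 1[S=S_0]+\sum_R f_{cont}(R)\,T(R,S).\tag{2}$$

Here $R$ ranges over the states with one answer fewer than $S$. The cost and error of a flow are

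$$C=\sum_S f_{cont}(S),\qquad E=\sum_S\big[(1-p(S))f_{pass}(S)+p(S)f_{fail}(S)\big].\tag{3}$$

The next lemma is classical [1, 4].

**Lemma 3.1 (Flows).** *For a sufficient representation, the same pairs $(C,E)$ are achieved by arbitrary strategies, by flows, and by strategies whose decision probabilities depend only on the state.*

*Proof.* Given a strategy, let $f_d(S)$ be the probability that it reaches $S$ and decides $d$ there. This event is determined by the answers so far and by independent coins. So, conditioned on it, the value is still $1$ with probability $p(S)$, and the next state still has distribution $T(S,\cdot)$. This gives (2) and (3).

Conversely, given a flow $f$, decide $d$ at $S$ with probability proportional to $f_d(S)$, and return Fail if all three numbers vanish. Let $g$ be the flow of this strategy. If $g=f$ at states with fewer than $c$ answers, then by (2) they have equal totals at each state with $c$ answers. They split these totals in the same proportions, so $g=f$ by induction. □

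The *answer record* lists the number of YES and NO answers from each class or worker. It is sufficient in both settings. Indeed, given $V$, the probability of an answer sequence depends only on its record, so by Bayes' rule the posterior does too. The distribution of the next answer depends only on that posterior and on who is still available. We obtain the result of [12, Theorem 3.1], with the constraint closed so that the optimum is attained.

**Theorem 3.2 (Abilities).** *For distinct workers, $m\ge2$ and $\tau>\tau_0$, a linear program finds a strategy with $C=\mathrm{OPT}(\tau)$ and $E\le\tau$. For inputs of fixed precision, this takes $O(m^{7r})$ arithmetic operations.*

*Proof.* Minimize $C$ over flows with $E\le\tau$. By Lemma 3.1 the minimum lies between $\mathrm{OPT}(t')$ and $\mathrm{OPT}(\tau)$ for every $t'>\tau$, so by (1) it equals $\mathrm{OPT}(\tau)$.

Karmarkar's algorithm [9] solves a linear program with $n$ variables and $L$ input bits in $O(n^{3.5}L)$ arithmetic operations. With $N$ records, $n=O(N)$ and $L\le N^2\,\mathrm{poly}(r)$. We have $N\le3^r$ always, and $N=O(r^2)$ when $m=2$. Hence $N^{5.5}\,\mathrm{poly}(r)=O(m^{7r})$. □

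## 4. POSTERIOR-BASED REPRESENTATION

**Representation:** We return to worker classes. If the value is $1$ with probability $p$, then the probability of answer $a$ and the updated posterior are

$$\ell_p(a)=p\,\ell_1(a)+(1-p)\,\ell_0(a),\qquad B(p,a)=\frac{p\,\ell_1(a)}{\ell_p(a)}.$$

We set $B(p,a)=p$ if the denominator vanishes.

Fix a positive integer $\delta$ and a rule that rounds each $q\in[0,1]$ to a multiple $\langle q\rangle$ of $1/\delta$, with $|\langle q\rangle-q|<1/\delta$. Rounding up, as in [12], is one such rule. The stored number starts at $s$ and is rounded. After each answer it is updated by $B$ and rounded again. The state is $(p,c)$, where $p$ is the rounded number after $c$ answers. The *full* representation is the case $\delta=\infty$, with no rounding.

The discretized model takes the stored number at face value. At $(p,c)$ it assumes that the value is $1$ with probability $p$, and that answer $a$ arrives with probability $\ell_p(a)$ and leads to $(\langle B(p,a)\rangle,c+1)$. This specifies the coefficients in (2) and (3). Let $\mathrm{LP}_\delta(t)$ be the least cost of a flow with error at most $t$. This linear program has at most $3(m+1)(\delta+1)$ variables.

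**Solution Intuition:** The stored number can be far from the true posterior. Take $s=1/2$, one class with both error rates $1/5$, $\delta=1000$, and upward rounding. After five YES answers the stored number is $1$, and it never moves again. After ten further NO answers the true posterior is $1/1025$. Our proof therefore never compares the two numbers.

**Solution Details:** The *drifting item* starts with value $V$, and each answer is drawn from $\ell_v$ for its current value $v$. Whenever the stored number is rounded from $q$ to $q'$, the value may flip, using fresh randomness:

- if $q'>q$, a value of $0$ becomes $1$ with probability $(q'-q)/(1-q)$;
- if $q'<q$, a value of $1$ becomes $0$ with probability $(q-q')/q$.

This process runs for all $m$ answers and does not depend on the strategy, which sees only the answers. Write $C_\delta,E_\delta$ for a strategy's cost and error on the drifting item, and keep $C,E$ for the real item. Put

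$$\varepsilon=(m+1)/\delta.$$

**Lemma 4.1 (Rounding as Drift).**

*(i) For the drifting item, the state $(p,c)$ is sufficient, with exactly the coefficients of the discretized model.*

*(ii) For finite $\delta$, every strategy satisfies $|E-E_\delta|<\varepsilon$ and $|C-C_\delta|\le m\varepsilon$.*

*Proof.* We claim that, given the answers so far, the stored number is always the probability that the current value is $1$. This holds for the initial number $s$. An update by $B$ preserves it, by Bayes' rule. A rounding from $q$ to $q'$ preserves it, because the flip moves probability exactly $|q'-q|$ in the required direction. The claim follows, and so the next answer has distribution $\ell_p$. This proves (i).

Each of the $m+1$ roundings thus causes a flip with probability less than $1/\delta$, so the probability of any flip is less than $\varepsilon$. Now draw two independent lists of $m$ answers, one from $\ell_0$ and one from $\ell_1$. Start the real and drifting items with the same $V$, and let each take as its $c$-th answer the $c$-th entry of the list for its current value. Run the strategy on both with the same coins. Unless a flip occurs, the two runs ask equally many questions and are both right or both wrong. This proves (ii). □

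Both parts of the main result now follow.

**Theorem 4.2 (Optimality).** *With worker classes, full posterior-based strategies and answer-record strategies achieve the same pairs $(C,E)$. In particular, both have optimal cost $\mathrm{OPT}(\tau)$ for every $\tau>\tau_0$.*

*Proof.* When $\delta=\infty$ nothing flips, so Lemma 4.1(i) says that $(p,c)$ is sufficient for the real item. The answer record is sufficient too. Apply Lemma 3.1 to each. □

The cost of a discretized strategy may mean the value reported by the linear program, or the cost incurred on real items. The next theorem covers both.

**Theorem 4.3 (Asymptotic Optimality).** *With worker classes, let $\sigma=\tau-\tau_0>0$, and let $\delta$ be finite and large enough that $\varepsilon<\sigma/2$. Put $\Delta=2m\varepsilon(1+1/\sigma)$.*

*(a) The value $\mathrm{LP}_\delta(\tau)$ is within $\Delta$ of $\mathrm{OPT}(\tau)$. So is the real cost of the strategy obtained from any optimal flow, and its real error is below $\tau+\varepsilon$.*

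*(b) The program with threshold $\tau-\varepsilon$ is feasible. The strategy obtained from any of its optimal flows has, on the real item,*

$$E<\tau\qquad\text{and}\qquad \mathrm{OPT}(\tau)\le C\le\mathrm{OPT}(\tau)+\Delta.$$

*Proof.* By Lemmas 3.1 and 4.1(i), $\mathrm{LP}_\delta(t)$ is the least $C_\delta$ among *all* strategies with $E_\delta\le t$, and the strategy of an optimal flow attains it. So for $t>\tau_0+\varepsilon$, Lemma 4.1(ii) shows that the program is feasible and

$$\mathrm{OPT}(t+\varepsilon)-m\varepsilon\;\le\;\mathrm{LP}_\delta(t)\;\le\;\mathrm{OPT}(t-\varepsilon)+m\varepsilon.\tag{4}$$

It also shows that this strategy has $E<t+\varepsilon$ and $|C-\mathrm{LP}_\delta(t)|\le m\varepsilon$.

For (a), take $t=\tau$. By (1), both $\mathrm{OPT}(\tau\pm\varepsilon)$ are within $m\varepsilon/\sigma$ of $\mathrm{OPT}(\tau)$, and the claims follow.

For (b), take $t=\tau-\varepsilon$. Then $E<\tau$, so $C\ge\mathrm{OPT}(\tau)$. By (4) and (1),

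$$C\le\mathrm{OPT}(\tau-2\varepsilon)+2m\varepsilon\le\mathrm{OPT}(\tau)+\Delta.\qquad\square$$

**Discussion:** As $\delta\to\infty$ we have $\Delta\to0$. Hence the value of the linear program, the real cost of its strategy, and the optimal real cost among discretized strategies with $E<\tau$ all tend to $\mathrm{OPT}(\tau)$. This establishes Theorems 4.5 and 4.6 of [12]. The case $r=1$ gives their Theorems 4.1 and 4.3. The bound $\Delta$ depends on the selectivity and the workers only through the slack $\sigma$.

## 5. OTHER ASPECTS

### 5.1 Prior Information

Suppose each item carries one of finitely many labels $j$, with known frequencies and with $\Pr[V=1\mid j]=s_j$. Treat the label as a free initial answer, include it in the answer record, and start the stored number at $s_j$. In (2), replace $\mathbf 1[S=S_0]$ by the probability that $S$ is the initial state.

The claim in the proof of Lemma 4.1 holds initially by the definition of $s_j$, and the two coupled items share their label. Nothing else changes. So Theorems 4.2 and 4.3 hold with priors, which includes Theorems 4.8 and 4.9 of [12].

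### 5.2 Distinct Workers

Parameswaran et al. also use the worker-class model as a heuristic for $r$ distinct workers, without a guarantee. One more union bound supplies a guarantee when $r$ is large.

**Theorem 5.1 (Distinct Workers).** *Let $\mathrm{OPT}$, $\tau_0$, $C$ and $E$ refer to $r\ge m$ distinct workers, and let $\mathrm{LP}_\delta$ be the program of Section 4 with one class per worker. Then (a) and (b) of Theorem 4.3 hold with*

$$\varepsilon=\frac{m+1}{\delta}+\frac{m(m-1)}{2r},$$

*provided that $\varepsilon<(\tau-\tau_0)/2$.*

*Proof.* Couple sampling with and without replacement so that workers and answers agree until the former repeats a worker. A repeat has probability at most $\binom m2/r$. Extend distinct-worker strategies arbitrarily to sequences with repeats. Lemma 4.1(ii) then holds with the larger $\varepsilon$. The proof of Theorem 4.3 uses nothing else about the real item except (1), which holds for distinct workers too. □

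For fixed $r$ and $m\ge2$, this bound does not vanish as $\delta\to\infty$.

## 6. RELATED WORK

**Crowd Filtering:** The problem comes from [13], and Groz et al. [7] develop more scalable algorithms for it. The two representations and the statements reproved here are due to [12]. That paper linearizes the problem by counting paths. It proves its Theorem 4.5 by repairing a strategy level by level, improving terminal decisions and averaging continuation probabilities. Lemma 3.1 does the averaging all at once, with no path counts and no improvement step.

**MDPs:** Lemma 3.1 is the argument of Derman and Strauch [4], in the occupation-measure form found in Altman [1]. The sufficiency of the posterior is also classical [2], and (1) is the usual argument of mixing with a strictly feasible solution. We claim no novelty for these ingredients, which already suffice for Theorem 4.2.

**Discretized Beliefs:** The shortest earlier analysis of a belief grid that we know is that of Even-Dar, Kakade and Mansour [6, Section 2.2]. It treats discounted problems without constraints and uses three lemmas: a Lipschitz bound on optimal action values, a bound for state aggregation, and a bound on the loss of a greedy policy. The last two are quoted from other work. Recent finite-horizon analyses also use Lipschitz bounds on value functions [5, 8]. The effect of repeatedly simplifying a belief is studied in [3, 11]. A loss linear in the mesh is therefore to be expected, and we do not claim that order as new.

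For constrained problems with discounted or average cost, Saldi [14] proves convergence of finite-state approximations on general compact state spaces. His discounted proof uses duality for infinite linear programs and Bellman operators. His construction of near-optimal policies assumes that transitions are continuous in total variation. That generally fails here, because the atoms $B(p,a)$ move with $p$.

For filtering, Lemma 4.1 replaces these steps. It applies to every strategy, and to cost and error together. The constraint therefore needs no multiplier, and running the computed strategy on real items needs no separate analysis.

**Modified Processes:** The closest idea we know is that of Zhang and Liu [16] and Yu and Bertsekas [15], who interpret an approximation as a process in which the controller receives extra information. Such information preserves the mean of the posterior, so it cannot describe upward rounding. We alter the hidden value instead. Each flip is the standard maximal coupling of two Bernoulli distributions [10]. We are not aware of an earlier use of it to make a rounded posterior exact.

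## 7. CONCLUSIONS

With unlimited classes of independent workers, the discretized posterior-based program solves a filtering problem exactly, namely the one for a drifting item. That item behaves like the real one except with probability below $(m+1)/\delta$. Together with the flow lemma and a mixing inequality, this proves the optimality and asymptotic optimality theorems of [12] for every feasible threshold, with an explicit rate.
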